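\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb}
\calclayout

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\DeclareMathOperator{\sgn}{sgn}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title[Oscillation of Relaxed Projection Algorithms]
{Oscillation of Relaxed Projection Algorithms on Semialgebraic Convex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask when the projection algorithms of Xu and Roshchina have convergent
iterates. Let the stepsizes $\lambda_k$ be nonincreasing, vanishing and not
summable. For the relaxed algorithms, which project onto subgradient
half-spaces, we give a problem in $\RR^3$ with a linear objective and one
second-order cone representable constraint on which, from every starting point
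and with the usual choice of subgradients, the iterates converge if and only if
$\sum\lambda_k^{4/3}<\infty$. In dimension $n\ge3$, bounded iterates converge on
all solvable problems with semialgebraic constraints if and only if
$\sum\lambda_k^p<\infty$ for every $p>1$. No finite order of smoothness weakens
this condition, whereas square summability suffices for semialgebraic
constraints in the plane and for analytic data. For exact projections onto
general convex sets and square-summable stepsizes, the cluster sets of bounded
iterates in dimension $n\ge3$ are precisely the continua contained in affine
subspaces of codimension two.
\end{abstract}

\maketitle

\section{Introduction}

We study the convergence of iterates for the finite sum problem
\begin{equation}\label{eq:problem}
\min_{x\in C:=\bigcap_{i=1}^M C_i} f(x):=\sum_{j=1}^N f_j(x),
\end{equation}
with convex functions $f_j:\RR^n\to\RR$ and closed convex sets
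$C_i\subseteq\RR^n$. Throughout, the solution set $S^*$ is nonempty, $f^*$ is
the optimal value, and the stepsizes satisfy
\begin{equation}\label{eq:steps}
0<\lambda_k\to0,\qquad \sum_{k=0}^\infty\lambda_k=\infty .
\end{equation}
Extending the work of De Pierro and Helou Neto \cite{DN}, Xu and Roshchina
\cite{XR} analysed algorithms of the form
\begin{equation}\tag{Projection algorithm}
\begin{cases}
x_{k,0}=x_k,\\
x_{k,j}=x_{k,j-1}-\lambda_kv_{k,j},\quad v_{k,j}\in\partial f_j(x_{k,j-1}),
 \quad 1\le j\le N,\\
x_{k+1}=T_kx_{k,N}.
\end{cases}
\end{equation}
In their three \emph{exact} algorithms, $T_k$ is $P_{C_M}\cdots P_{C_1}$
(sequential), $P_{C_{(k\bmod M)+1}}$ (cyclic), or $\sum_i\beta_iP_{C_i}$ with
positive weights summing to one (parallel). Their two \emph{relaxed} algorithms
apply when $C_i=\{c_i\le0\}$; we take the functions $c_i:\RR^n\to\RR$ to be
convex and finite. These are the sequential and parallel algorithms with $C_i$
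replaced at iteration $k$ by
\begin{equation}\label{eq:halfspace}
C_i^k:=\{x: c_i(x_k)+\langle\xi_i^k,x-x_k\rangle\le0\}\supseteq C_i,
\qquad \xi_i^k\in\partial c_i(x_k).
\end{equation}

For all five algorithms, the cluster points of a bounded sequence of iterates
are optimal \cite[Theorems 1.1 and 6.1]{XR}. Whether the sequence converges is
left open for the exact algorithms in \cite[Remark 5.3]{XR}, even for bounded
$S^*$ and $\sum\lambda_k^2<\infty$. The same question arises for the relaxed
algorithms, which are our main subject.

Convergence is known under further hypotheses. Square summability suffices if
one projects exactly onto all of $C$ \cite{NB}. Fukushima \cite{Fu} used the
half-spaces \eqref{eq:halfspace} under strong monotonicity and Slater's
condition, and Nedi\'c \cite{Ne} treated randomized variants under a linear
error bound. For the related penalty and diagonal methods, Attouch and
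Czarnecki \cite{AC} and Bo\c{t} et al.\ \cite{BCCH} give sufficient conditions
that tie the decay of the parameters to the growth of the penalty. On the
negative side, Cominetti, Roshchina and Williamson \cite{CRW} and Bolte and
Pauwels \cite{BP} obtain nonconvergence of other convex methods by building
infinitely many oscillations into the data. Semialgebraic data leave no room
for such a construction. We show that the relaxed algorithms produce the
oscillations themselves.

Our first result is an explicit example with $M=N=1$, in which case the two
relaxed algorithms coincide. For an integer $m\ge2$ and $x=(u,w,z)\in\RR^3$, put
\begin{equation}\label{eq:example}
\begin{gathered}
A=(|u|^m+|5+z|^m)^{1/m}-(5+z),\quad B=(|u|^m+|5-z|^m)^{1/m}-(5-z),\\
c(x)=\max\{A+2w,\ 2A-w,\ B-2w,\ 2B+w,\ |z|-2\},\qquad f(x)=-u.
\end{gathered}
\end{equation}
Let $\bar z\in(0,1]$ be the solution of $((5+\bar z)/(5-\bar z))^{m-1}=3/2$.

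\begin{theorem}\label{th:example}
Apply the relaxed algorithm to \eqref{eq:example} from any starting point, with
nonincreasing stepsizes satisfying \eqref{eq:steps}, using at each iteration a
subgradient of any one of the five functions that attains the maximum.
If $\sum\lambda_k^{2m/(2m-1)}<\infty$, then $\{x_k\}$ converges. Otherwise
$\{x_k\}$ is bounded and its cluster set is the segment
$\{(0,0,z):|z|\le\bar z\}$.
\end{theorem}

For $m=2$ this is a second-order cone program, and $\bar z=1$. The stepsizes
$\lambda_k=(k+1)^{-a}$, $0<a\le1$, then give convergence exactly when $a>3/4$.
Our main result identifies the nonincreasing stepsizes that work for all
semialgebraic constraints, and shows that the kinks of $c$ are not the cause
of the failure.

\begin{theorem}\label{th:main}
Let $n\ge3$ and $r\ge2$ be integers, and let $\{\lambda_k\}$ be nonincreasing
and satisfy \eqref{eq:steps}. For either relaxed algorithm the following are
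equivalent.
\begin{enumerate}
\item[(a)] $\sum_k\lambda_k^p<\infty$ for every $p>1$.
\item[(b)] For every problem \eqref{eq:problem} in $\RR^n$ with semialgebraic
$c_1,\dots,c_M$, every bounded sequence of iterates converges to a solution.
\item[(c)] The same holds for every problem in $\RR^n$ with $M=N=1$, linear
$f$, compact $C$, and a semialgebraic constraint function of class $C^r$.
\end{enumerate}
\end{theorem}

Thus $a=1$ is the only power that always works. The implication
(a)$\Rightarrow$(b) adapts the error bound arguments cited above; the new part
is its converse. The examples need both dimension three and finite smoothness:
square summability suffices for semialgebraic constraints in the plane, and
also when all $f_j$ and $c_i$ are semialgebraic and of class $C^\infty$.

After the preliminaries in Section~\ref{sec:prelim}, we analyse the examples in
Section~\ref{sec:osc} and prove both theorems in Section~\ref{sec:conv}.
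Section~\ref{sec:limits} treats the plane and analytic data. In
Section~\ref{sec:exact} we determine the possible cluster sets of the exact
algorithms with square-summable stepsizes, and so answer the question of
\cite[Remark 5.3]{XR} in the negative. The sets used there depend on the
stepsizes and are not claimed to be semialgebraic.

\section{Notation and Preliminaries}\label{sec:prelim}

We write $d_E$ for the distance to a set $E$, $a_+=\max\{a,0\}$, and
$a\asymp b$ if $a$ lies between two positive constant multiples of $b$. A
\emph{continuum} is a nonempty compact connected set. The projection $P_E$ onto
a nonempty closed convex set is nonexpansive, and
\begin{equation}\label{eq:proj}
\|P_Ex-y\|^2\le\|x-y\|^2-\|P_Ex-x\|^2,\qquad y\in E.
\end{equation}
We call $P_Ex-x$ the \emph{move} made by the projection.

\begin{theorem}[{\cite[Theorems 1.1 and 6.1]{XR}}]\label{th:XR}
Assume \eqref{eq:steps}. If $\{x_k\}$ is a bounded sequence generated by one of
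the five algorithms, then $d_{S^*}(x_k)\to0$.
\end{theorem}

The subgradient bound assumed in \cite{XR} holds automatically here, because
finite convex functions are Lipschitz on bounded sets. In particular
$\|x_{k,j}-x_k\|=O(\lambda_k)$. All projections used in iteration $k$ fix
$P_Cx_k$, so every point $y$ computed in that iteration satisfies
\begin{equation}\label{eq:regular}
\|y-x_k\|\le2d_C(x_k)+O(\lambda_k)\to0 .
\end{equation}
Hence $x_{k+1}-x_k\to0$, and the cluster set is a continuum.

We use three standard facts about semialgebraic functions; see \cite{BCR}.

\begin{proposition}\label{prop:sa}
\begin{enumerate}
\item[(i)] If $g,h\ge0$ are continuous semialgebraic functions on a closed ball
and $h$ vanishes wherever $g$ does, then $h\le Kg^\gamma$ for some $K>0$ and
$\gamma\in(0,1]$.
\item[(ii)] A positive semialgebraic function on $(0,1)$ is asymptotic to
$au^\alpha$ as $u\downarrow0$, for some $a>0$ and rational $\alpha$.
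\item[(iii)] A semialgebraic $C^\infty$ function on $\RR^n$ is real analytic.
\end{enumerate}
\end{proposition}

\section{Oscillation of Relaxed Projections}\label{sec:osc}

In this section $M=N=1$ and $f(u,w,z)=-u$. With $e=(1,0,0)$ and a nonzero
subgradient $\xi=(\xi_u,\xi_w,\xi_z)$ of $c$ at $x_k$, the iteration reads
\begin{equation}\label{eq:iter}
x_{k+1}=x_k+\lambda_ke-\mu_k\xi,\qquad
\mu_k=\frac{(c(x_k)+\lambda_k\xi_u)_+}{\|\xi\|^2}.
\end{equation}
Both examples behave like a relay with hysteresis, a classical source of
oscillations. The coordinate $w$ follows one of two cycles of period two. One
cycle pushes $z$ up and the other pushes it down, and each remains stable until
$z$ is a fixed distance past zero.

\subsection{Oscillation for a Maximum of Five Functions}

\begin{lemma}\label{le:example}
In the setting of Theorem~\ref{th:example}, the sequence $\{x_k\}$ is bounded.
If $\sum\lambda_k^{2m/(2m-1)}=\infty$, its cluster set is
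$\{(0,0,z):|z|\le\bar z\}$.
\end{lemma}

\begin{proof}
The functions $A,B$ are convex, nonnegative and globally Lipschitz, and
\begin{equation}\label{eq:lower}
c\ge\max\{2|w|,\ \tfrac53A,\ |z|-2\}.
\end{equation}
Hence $C=S^*=\{(0,0,z):|z|\le2\}$. Since $|u|\le A+5+z$, the function $c$ grows
at least linearly at infinity. The permitted subgradients satisfy
$1\le\|\xi\|\le L$ for some $L$; note that the last function can be active only
if $|z|\ge2$. By \eqref{eq:proj},
\[
\|x_{k+1}\|^2\le(\|x_k\|+\lambda_k)^2-(c(x_k)/L-\lambda_k)_+^2 .
\]
So $\|x_k\|$ decreases when it is large and never increases by more than
$\lambda_0$, which proves boundedness. Theorem~\ref{th:XR} gives
$u_k,w_k,\mu_k\to0$ and $\limsup|z_k|\le2$.

Assume now that the series diverges. All statements below concern large $k$.
Uniformly for $|z|\le3$ and $u\to0$, and for $H\in\{A,B\}$, we have
\begin{equation}\label{eq:asym}
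\begin{gathered}
H\asymp|u|^m,\qquad \partial_uH\asymp u|u|^{m-2},\qquad
-\partial_zA\asymp\partial_zB\asymp|u|^m,\\
B=A\Big(\frac{5+z}{5-z}\Big)^{m-1}(1+o(1)).
\end{gathered}
\end{equation}
Call an iteration an \emph{$A$-step} or a \emph{$B$-step} if the function used
contains $A$ or $B$, and call both kinds \emph{ordinary}. The remaining
iterations are \emph{wall steps}.

\emph{Step 1: $u_k$ varies slowly.}
By \eqref{eq:iter} and \eqref{eq:asym},
$u_{k+1}=(1-\delta_k)u_k+\lambda_k$ with $0\le\delta_k\to0$. While $u_k\le0$ it
increases by at least $\lambda_k$, so it becomes and remains positive. As the
stepsizes are nonincreasing,
$u_{k+1}/\lambda_{k+1}\ge(1-\delta_k)u_k/\lambda_k+1$. Therefore
\begin{equation}\label{eq:slow}
\lambda_k/u_k\to0,\qquad u_{k+1}/u_k\to1 .
\end{equation}

\emph{Step 2: $w$ records the function last used.}
A wall step leaves $w$ unchanged and gives $|z_{k+1}|=2$. Since
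$c(x_{k+1})>0$, the next step is ordinary. Let step $k$ be ordinary and use
$\ell=\alpha H+\sigma w$, and let $k'\le k+2$ be the next ordinary step. We have
$\mu_k>0$, so $x_{k+1}$ lies on the boundary of the half-space:
\[
\sigma w_{k+1}+\alpha\big(H(x_k)+\langle\nabla H(x_k),x_{k+1}-x_k\rangle\big)=0 .
\]
By \eqref{eq:asym}, \eqref{eq:slow} and $z_{k+1}-z_k\to0$, the inner product
and $H(x_{k'})-H(x_k)$ are both $o(u_k^m)$. Thus
\begin{equation}\label{eq:memory}
\ell(x_{k'})=o(u_{k'}^m).
\end{equation}
In particular $w_k=O(u_k^m)$. At ordinary steps it follows from
\eqref{eq:lower} that $c(x_k)\asymp u_k^m$, and hence $\mu_k\asymp u_k^m$.
Consequently
\begin{equation}\label{eq:drift}
z_{k+1}-z_k\asymp u_k^{2m}\ \text{ at $A$-steps},\qquad
z_k-z_{k+1}\asymp u_k^{2m}\ \text{ at $B$-steps},
\end{equation}
and at all steps $u_{k+1}\ge u_k+\lambda_k-Ku_k^{2m-1}$ for some $K>0$.

\emph{Step 3: the total drift is infinite.}
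Put $b_k=(\lambda_k/2K)^{1/(2m-1)}$. While $u_k<b_k$ we have
$u_{k+1}\ge u_k+\lambda_k/2$, which cannot continue forever. Once $u_k\ge b_k$,
the monotonicity of $u-Ku^{2m-1}$ near zero gives $u_{k+1}\ge b_k\ge b_{k+1}$.
So eventually $u_k\ge b_k$, and $\sum u_k^{2m}=\infty$. By \eqref{eq:slow}, and
because wall steps are never consecutive, the sum over the ordinary steps also
diverges.

\emph{Step 4: the switching rule.}
After an $A$-step, \eqref{eq:memory} says that at the next ordinary step
$w=-A/2$ or $w=2A$, up to $o(u^m)$. With the same accuracy, the first four
functions take the values
\[
\begin{array}{c|cccc}
 &A+2w&2A-w&B-2w&2B+w\\ \hline
w=-A/2&0&5A/2&B+A&2B-A/2\\
w=2A&5A&0&B-4A&2B+2A
\end{array}
\]
In each row the maximum lies in the first two columns if $B<3A/2$, and in the
last two if $B>3A/2$. Fix $0<\eps<\bar z/2$. By \eqref{eq:asym}, the ordinary
step $k'$ following an $A$-step is an $A$-step if $z_{k'}\le\bar z-\eps$, and a
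$B$-step if $z_{k'}\ge\bar z+\eps$. By the symmetry $(w,z)\mapsto(-w,-z)$, the
ordinary step following a $B$-step is a $B$-step if $z_{k'}\ge-\bar z+\eps$,
and an $A$-step if $z_{k'}\le-\bar z-\eps$.

\emph{Step 5: conclusion.}
In the region $z\ge\bar z+\eps$ only $B$-steps and wall steps occur. There
$z_k$ does not increase, and by \eqref{eq:drift} and Step~3 it leaves the
region. Since $z_{k+1}-z_k\to0$, we get $\limsup z_k\le\bar z+\eps<2$.
Likewise $\liminf z_k\ge-\bar z-\eps$, so wall steps cease. By Step~3, every run
of consecutive $A$-steps is finite, and by Step~4 it ends with
$z>\bar z-\eps$. Every run of $B$-steps is finite and ends with
$z<-\bar z+\eps$. Letting $\eps\downarrow0$ gives $\limsup z_k=\bar z$ and
$\liminf z_k=-\bar z$. The cluster set is connected, so it is the stated
segment.
\end{proof}

\subsection{Oscillation for a Smooth Constraint}

We next prove a smooth counterpart of Lemma~\ref{le:example}, for small
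stepsizes and an open set of starting points.

\begin{lemma}\label{le:smooth}
Let $r\ge2$ be an integer and let $m\ge2$ be even. There are a convex
semialgebraic $C^r$ function $c:\RR^3\to[0,\infty)$ with a nonempty compact zero
set, a number $\bar\lambda>0$, and a nonempty open set $U$ with the following
property. If $x_0\in U$, $\bar\lambda\ge\lambda_0\ge\lambda_1\ge\dots>0$ and
$\sum\lambda_k^{2m/(2m-1)}=\infty$, then the sequence \eqref{eq:iter} is bounded
and does not converge.
\end{lemma}

Smoothing creates states between the two positions of the relay. The following
lemma shows that the iterates cannot settle in them.

\begin{lemma}\label{le:relay}
Let $0<\theta<1$ and $\delta=\theta/100$. Let $y_k,\zeta_k\in\RR$,
$s_k\in[-1,1]$ and $\eps_k\in(0,\delta/2]$ satisfy
\begin{equation}\label{eq:relay}
\begin{gathered}
|y_{k+1}-(1-\theta)y_k-\theta s_k|\le\delta,\qquad
|\zeta_{k+1}-\zeta_k-\eps_ks_k|\le\delta\eps_k,\\
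s_k=\sgn(y_k-\zeta_k)\quad\text{whenever }|y_k-\zeta_k|>\delta .
\end{gathered}
\end{equation}
If $|y_0-\zeta_0|>\delta$ and $\sum\eps_k=\infty$, then $\{\zeta_k\}$ has no
finite limit.
\end{lemma}

\begin{proof}
Put $d_k=y_k-\zeta_k$. Since $|\zeta_{k+1}-\zeta_k|\le\delta$, we have
\[
|d_{k+1}-(1-\theta)d_k-\theta(s_k-\zeta_k)|\le2\delta .
\]
This gives the following two implications, together with their mirror images
under the change of sign of $y$, $\zeta$ and $s$.
\begin{enumerate}
\item[(I)] If $d_k<-\delta$ and $\zeta_k\ge-1/2$, then $d_{k+1}<-\delta$.
\item[(II)] If $|d_k|\le\delta$, $d_{k+1}\ge-\delta$ and $\zeta_k>1/4$, then
$s_k\ge\zeta_k-4\delta/\theta>1/5$.
\end{enumerate}
Call $k$ \emph{central} if $|d_k|\le\delta$ and $|\zeta_k|\le1/4$. Suppose that
$k+1$ is central. Then $|\zeta_k|\le1/2$, so (I) and its mirror image force
$|d_k|\le\delta$. If $\zeta_k>1/4$, then (II) gives $\zeta_{k+1}>\zeta_k$, which
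is impossible. Similarly $\zeta_k<-1/4$ is impossible, so $k$ is central. As $0$
is not central, no index is.

Suppose that $\zeta_k$ converges. By symmetry we may take the limit to be
nonnegative, so that $\zeta_k\ge-1/4$ for all $k\ge k_0$. If $d_k<-\delta$ for
some $k\ge k_0$, then by (I) all later $s_k$ equal $-1$, and
$\zeta_k\to-\infty$. Otherwise, for each $k\ge k_0$, either $d_k>\delta$ and
$s_k=1$, or $|d_k|\le\delta$ and (II) applies because $k$ is not central. Then
$\zeta_k\to+\infty$. Both cases are contradictory.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:smooth}]
Put $\theta=1/(r+2)$, $\eta=\theta/(2-\theta)$ and $\nu=1+\eta$, so that
$\theta\nu=2\eta$. The parameter $t\in(0,1/2)$ will be small in terms of $r$
and $m$.

\emph{Step 1: the constraint.}
On the slab $|z|<1$ define four smooth functions
\[
\ell_{\sigma,\tau}(x)=(\sigma+\tau t)w+(1-\sigma\tau t\eta)\frac{u^m}{1+\tau z},
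\qquad \sigma,\tau\in\{-1,1\}.
\]
They are convex, because $u^m/v$ is convex for $v>0$. The vector
$\ell(x)\in\RR^4$ of their values vanishes exactly when $u=w=0$, and lies in the
cone $Q=\{v:\max_iv_i\ge\frac13\max_i|v_i|\}$.

We smooth the maximum by a standard gauge construction. Let
\[
\varphi(a)=\big(1+(a-1)/t^3\big)_+^{r+1},\qquad
G(v)=\inf\Big\{b>0:\sum_{i=1}^4\varphi(v_i/b)\le1\Big\}.
\]
The function $G$ is nonnegative, sublinear, semialgebraic and nondecreasing in
each coordinate, and $G(v)\ge\max_iv_i$. Where $\max_iv_i>0$ it solves
$\sum_i\varphi(v_i/G)=1$. By the implicit function theorem it is $C^r$ there,
with $\partial_iG$ proportional to $\varphi'(v_i/G)$. Hence
\begin{equation}\label{eq:inactive}
\partial_iG(v)=0\quad\text{if }v_i\le(1-t^3)\max_jv_j .
\end{equation}
The function $c_0=(G\circ\ell)^{r+2}$ is convex on the slab. By homogeneity, the
derivatives of $G^{r+2}$ of order at most $r$ are $O(\|v\|^2)$ as $v\to0$ in
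$Q\setminus\{0\}$. Those of $c_0$ are therefore locally $O(u^2+w^2)$, and $c_0$
is $C^r$ across its zero set as well.

Take a semialgebraic $C^r$ function $\chi\ge0$ equal to $1$ for $\|x\|\le1/2$
and to $0$ for $\|x\|\ge3/4$, and set
\[
c(x)=\chi(x)c_0(x)+K(\|x\|^2-1/9)_+^{r+1},
\]
with the first term extended by zero. The Hessian of that term is positive
semidefinite outside the shell $1/2\le\|x\|\le3/4$ and bounded on it. So $c$ is
convex for large $K$. Its zero set is $\{(0,0,z):|z|\le1/3\}$, and $c=c_0$ for
$\|x\|\le1/3$.

\emph{Step 2: one iteration.}
Put $q=2m-1$, $a=\theta\nu m$ and $\bar\lambda=at^{2q}/2$. Define $y_k,\zeta_k$
by
\[
w_k=u_k^m\big((-1)^k\eta+\nu ty_k\big),\qquad z_k=\nu t^2\zeta_k .
\]
Let $U$ be given by $t^{2q}/4<u_0^q<t^{2q}$, $1<y_0<2$ and $|\zeta_0|<1/2$. We
prove by induction that
\begin{equation}\label{eq:induction}
(\lambda_k/2a)^{1/q}\le u_k\le t^2,\qquad |y_k|\le2,\qquad|\zeta_k|\le4 .
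\end{equation}
This holds for $k=0$. Assume it for $k$, so that $\|x_k\|<1/3$ for small $t$.
We drop the index $k$ and put $\sigma=(-1)^k$. The constants in the estimates
below depend only on $r$ and $m$. Substitution gives
\begin{equation}\label{eq:values}
\begin{aligned}
\ell_{\sigma,\tau}(x)&=\nu u^m\big(1+\sigma ty+\tau t^2(y-\zeta)+O(t^3)\big),\\
\ell_{-\sigma,\tau}(x)&=u^m\big(1-\eta+O(t)\big).
\end{aligned}
\end{equation}
By \eqref{eq:inactive}, only the two partial derivatives of $G$ corresponding
to $\ell_{\sigma,\pm1}$ can be nonzero. Normalize them to weights $\pi_{\pm1}\ge0$
with sum one, and put $s=\pi_1-\pi_{-1}$. For small $t$, \eqref{eq:inactive} and
\eqref{eq:values} show that $s=\sgn(y-\zeta)$ whenever
$|y-\zeta|>\delta:=\theta/100$.

Let $\bar\ell=\sum_\tau\pi_\tau\ell_{\sigma,\tau}(x)$ and
$g=\sum_\tau\pi_\tau\nabla\ell_{\sigma,\tau}(x)$. By Euler's identity for $G$,
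the half-space \eqref{eq:halfspace} is
$\{x':\theta\bar\ell+\langle g,x'-x\rangle\le0\}$. Here
\[
g=\big(mu^{m-1}(1+O(t)),\ \sigma+ts,\ -u^m(s+O(t))\big).
\]
Since $\lambda\le2au^q=O(t^4u)$, we have $x_{k+1}=x+\lambda e-\bar\mu g$ with
\[
\bar\mu=\frac{\theta\bar\ell+\lambda g_u}{\|g\|^2}
=\theta\nu u^m\big(1+\sigma t(y-2s)+O(t^2)\big).
\]
Using $\theta\nu=2\eta$, we obtain
\begin{align*}
u_{k+1}&=u+\lambda-au^q(1+O(t))=u(1+O(t^4)),\\
w_{k+1}&=u^m\big(-\sigma\eta+\nu t((1-\theta)y+\theta s)+O(t^2)\big),\\
z_{k+1}&=z+\theta\nu u^{2m}(s+O(t)).
\end{align*}
For small $t$ this proves \eqref{eq:relay} at step $k$, with
$\eps_k=\theta t^{-2}u_k^{2m}\le\delta/2$.

\emph{Step 3: closing the induction.}
From \eqref{eq:relay} we get $|y_{k+1}|\le2$. If $|\zeta_k|\le3$, then
$|\zeta_{k+1}|\le4$. If $|\zeta_k|>3$, then $s_k=-\sgn\zeta_k$ and
$|\zeta_{k+1}|<|\zeta_k|$. Moreover,
\[
u+\lambda-2au^q\le u_{k+1}\le u+\lambda-\tfrac12au^q,
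\]
and both bounds increase with $u\in[0,t^2]$. Evaluating the lower bound at
$(\lambda_k/2a)^{1/q}$ and the upper bound at $t^2$ gives
$(\lambda_k/2a)^{1/q}\le u_{k+1}\le t^2$. As $\lambda_{k+1}\le\lambda_k$, this
proves \eqref{eq:induction} for $k+1$.

By \eqref{eq:induction} the iterates are bounded and $\sum\eps_k=\infty$.
Lemma~\ref{le:relay} shows that $z_k$ does not converge.
\end{proof}

\section{From Error Bounds to Convergence}\label{sec:conv}

We now prove the matching sufficient condition. In the next two lemmas
$\{x_k\}$ is a bounded sequence generated by any of the five algorithms. We put
$C_i^k=C_i$ for the exact algorithms, $b=M$ for the cyclic algorithm and $b=1$
for the others, and
\[
\rho_k=\max_id_{C_i^k}(x_k),\qquad \Lambda_k=\lambda_k+\dots+\lambda_{k+b-1}.
\]
The first estimate is that of \cite[Lemma 2.1]{NB} and \cite[Lemma 4.1]{XR},
with the gain from the projections retained.

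\begin{lemma}\label{le:basic}
There are $\kappa,K>0$ such that, for all $x^*\in S^*$ and all $k$,
\[
\|x_{k+b}-x^*\|^2\le\|x_k-x^*\|^2-2\Lambda_k(f(x_k)-f^*)
-\kappa\rho_k^2+K\Lambda_k^2 .
\]
\end{lemma}

\begin{proof}
Let $R^2$ be the sum of the squared lengths of the $M$ moves made in iterations
$k,\dots,k+b-1$. Every point computed in these iterations is within
$O(R+\Lambda_k)$ of $x_k$, and each $C_i^k$ contains such a point. Hence
$\rho_k=O(R+\Lambda_k)$. Let $\beta=\min_i\beta_i$ for the parallel algorithms,
and $\beta=1$ otherwise. The subgradient inequality, \eqref{eq:proj} and the
convexity of $\|\cdot\|^2$ bound $\|x_{k+b}-x^*\|^2-\|x_k-x^*\|^2$ by
\[
-2\sum_{l=k}^{k+b-1}\lambda_l\sum_{j=1}^N\big(f_j(x_{l,j-1})-f_j(x^*)\big)
-\beta R^2+O(\Lambda_k^2).
\]
Replacing each $x_{l,j-1}$ by $x_k$ costs $O(\Lambda_k(R+\Lambda_k))$, which is
at most $\beta R^2/2+O(\Lambda_k^2)$. The bound on $\rho_k$ completes the proof.
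\end{proof}

\begin{lemma}\label{le:capture}
Let $\gamma\in(0,1]$, $p=2/(2-\gamma)$ and $\sum\lambda_k^p<\infty$. Suppose
that $(f^*-f(x_k))_+=O(\rho_k^\gamma)$ for the iterates in some neighbourhood of
a cluster point $x^*$. Then $x_k\to x^*$. The hypothesis on $f$ holds if
$d_C(x_k)=O(\rho_k^\gamma)$ for these iterates.
\end{lemma}

\begin{proof}
By Theorem~\ref{th:XR}, $x^*\in S^*$. Lemma~\ref{le:basic} and Young's
inequality with exponents $2/\gamma$ and $p$ give
\[
\|x_{k+b}-x^*\|^2\le\|x_k-x^*\|^2+K'\Lambda_k^p
\]
whenever $x_k$ is in the neighbourhood. Given a small $\eps>0$, choose $k$ with
$\|x_k-x^*\|^2+K'\sum_{l\ge k}\Lambda_l^p<\eps^2$. By induction,
$\|x_{k+ib}-x^*\|<\eps$ for all $i\ge0$. Together with \eqref{eq:regular} this
proves convergence. The last claim follows from $f(P_Cx_k)\ge f^*$, as $f$ is
Lipschitz on bounded sets.
\end{proof}

For the relaxed algorithms,
\begin{equation}\label{eq:residual}
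c_i(x_k)_+=\|\xi_i^k\|\,d_{C_i^k}(x_k)=O(\rho_k).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:example}]
Boundedness and the divergent case are Lemma~\ref{le:example}. On bounded sets
$|u|^m=O(A)$, so \eqref{eq:lower} gives $d_C=O(c^{1/m})$. If the series
converges, apply \eqref{eq:residual} and Lemma~\ref{le:capture} with
$\gamma=1/m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Assume (a). On a ball containing the iterates, Proposition~\ref{prop:sa}(i)
gives $d_C\le K\max_i(c_i)_+^\gamma$. Since $2/(2-\gamma)>1$, (b) follows from
\eqref{eq:residual} and Lemma~\ref{le:capture}. Clearly (b) implies (c).

If (a) fails, there is an even $m$ with $\sum\lambda_k^{2m/(2m-1)}=\infty$.
Take $c$ from Lemma~\ref{le:smooth} and $f=-(\bar\lambda/\lambda_0)u$. This has
the effect of multiplying the stepsizes by $\bar\lambda/\lambda_0$, so (c) fails
for $n=3$. For $n>3$, add the squares of the other coordinates to $c$ and start
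these coordinates at zero.
\end{proof}

\section{Limitations of the Examples}\label{sec:limits}

The examples above include square-summable stepsizes. We show that for such
stepsizes neither their dimension nor their smoothness can be improved.

\subsection{The Plane}

\begin{proposition}\label{prop:plane}
Let $n=2$, let the $c_i$ be semialgebraic, and assume \eqref{eq:steps} and
$\sum\lambda_k^2<\infty$. Then every bounded sequence generated by a relaxed
algorithm converges.
\end{proposition}

\begin{proof}
If $S^*$ has an interior point, then $f\ge f^*$ everywhere and
Lemma~\ref{le:capture} applies. Otherwise $S^*$ lies on a line. If the sequence
does not converge, its cluster set is then a nondegenerate segment, which we
write as $\{0\}\times I$ in orthonormal coordinates $(u,z)$. It suffices to find
a point of this segment near which $d_C(x_k)=O(\rho_k)$.

Consider the side $u>0$. If $C$ meets this side, then by convexity it contains
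all points of this side near any relative interior point of the segment.
Otherwise $c:=\max_ic_i$ is positive on this side. By
Proposition~\ref{prop:sa}(ii), $I$ is covered by the countably many closed sets
\[
\{z\in I: u^\alpha/K\le c(u,z)\le Ku^\alpha\text{ for }0<u<1/K\},
\qquad\alpha\in\mathbb Q,\ K=1,2,\dots
\]
By Baire's theorem one of them contains an open interval $I'$. Let $x_k$ be
close to a given point of $\{0\}\times I'$, with $u_k>0$, and choose $i$ with
$c_i(x_k)=c(x_k)$. For $\xi=\xi_i^k$ the subgradient inequality gives
\[
\tfrac12u_k\|\xi\|\le c\big(x_k+\tfrac12u_k\xi/\|\xi\|\big)=O(u_k^\alpha)
=O(c(x_k)).
\]
Hence $d_C(x_k)\le u_k=O(c(x_k)/\|\xi\|)=O(\rho_k)$. Repeating the argument for
the side $u<0$, within the interval already obtained, gives the required point.
\end{proof}

\subsection{Analytic Data}

By Proposition~\ref{prop:sa}(iii), the next result covers semialgebraic data of
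class $C^\infty$, and in particular convex polynomials.

\begin{proposition}\label{prop:analytic}
Let all $f_j$ and $c_i$ be real analytic on $\RR^n$, and assume
\eqref{eq:steps} and $\sum\lambda_k^2<\infty$. Then every bounded sequence
generated by a relaxed algorithm converges.
\end{proposition}

\begin{proof}
Take $x^*$ in the relative interior of $S^*$, let $x^*+W$ be the affine hull of
$S^*$, and put $J=\{i:c_i(x^*)<0\}$. The function $f$ and the functions $c_i$
with $i\notin J$ are constant on $S^*$, hence on $x^*+W$ by analyticity. A
finite convex function that is constant on a line is constant on every parallel
line. So the gradients of these functions are everywhere orthogonal to $W$.

Put $e_k=P_W(x_k-x^*)$. By Theorem~\ref{th:XR}, $x_k-e_k\to x^*$. Since
$x_{k,N}=x_k-\lambda_k\nabla f(x_k)+O(\lambda_k^2)$, we have
\begin{equation}\label{eq:tangent}
e_{k+1}=e_k-\sum_{i\in J}\mu_{k,i}P_W\nabla c_i(x_k)+O(\lambda_k^2),
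\qquad\mu_{k,i}\ge0,
\end{equation}
where $\mu_{k,i}>0$ only if the point projected onto $C_i^k$ lies outside it.
In that case $c_i(x_k)\ge-o(1)$ by \eqref{eq:regular}, and therefore
\[
\langle\nabla c_i(x_k),e_k\rangle\ge c_i(x_k)-c_i(x_k-e_k)\ge\delta
\]
for a fixed $\delta>0$ and all large $k$. Put $\mu_k=\sum_{i\in J}\mu_{k,i}$.
The increment $e_{k+1}-e_k$ tends to zero and is $O(\mu_k+\lambda_k^2)$, so for
large $k$
\[
\|e_{k+1}\|^2\le\|e_k\|^2-\delta\mu_k+O(\lambda_k^2).
\]
Thus $\sum\mu_k<\infty$. By \eqref{eq:tangent}, $e_k$ converges, and so does
$x_k$.
\end{proof}

\section{Exact Projection Algorithms}\label{sec:exact}

We finally turn to exact projections onto arbitrary closed convex sets. Here we
build the oscillations into the data, in the spirit of \cite{CRW,BP}.

\begin{theorem}\label{th:exact}
Let $n\ge3$, assume \eqref{eq:steps}, and fix one of the three exact algorithms.
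\begin{enumerate}
\item[(i)] Every continuum contained in an affine subspace of dimension $n-2$
is the cluster set of a bounded sequence generated for some problem with $N=1$,
$M=2$, linear $f$ and compact $C$. In the parallel case the weights may be
prescribed.
\item[(ii)] If $\sum\lambda_k^2<\infty$, then for every problem
\eqref{eq:problem} the cluster set of a bounded sequence of iterates is a
continuum of this kind.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Write $x=(u,w,z)\in\RR\times\RR\times\RR^{n-2}$, and let $D$ be the closed
unit ball of $\RR^{n-2}$. After a similarity, and the corresponding scaling of
$f$, the continuum is $\{(0,0)\}\times\Omega$ with $\Omega\subseteq D$. As
$\Omega$ is compact and connected, there is a sequence $q_j\in\Omega$ with
cluster set $\Omega$ and $q_{j+1}-q_j\to0$. Put $\eps_j=4^{-j}$ and
\begin{gather*}
h_j(u,z)=u-\eps_j+\tfrac1{16}\eps_j\|z-q_j\|^2,\\
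g_j(u,z)=(-u)_+^2+d_D^2(z)+\sum_{i=1}^ja_i\,h_i(u,z)_+^2,\qquad
E_j=\{x:w\ge g_j(u,z)\},
\end{gather*}
where $a_1=1$ and $a_2,a_3,\ldots>0$ are chosen below. For $z\in D$,
\begin{equation}\label{eq:hj}
u-\eps_j\le h_j(u,z)\le u-3\eps_{j+1}.
\end{equation}
Let \emph{problem $j$} be the minimization of $f=-u$ over $E_j\cap C_2$, where
$C_2=\{w=0\}$. Its unique solution is $(\eps_j,0,q_j)$. Let $\{x_k^j\}_k$ be its
iterates from the origin. We make two observations.

First, the projection $(u',w',z')$ of $(u,w,z)$ onto $E_j$ satisfies
$z'=z-s\nabla_zg_j(u',z')$ for some $s\ge0$. So $z'$ is a convex combination of
$z$, $P_Dz'$ and the $q_i$. If $z\in D$, it follows that $z'\in D$, and then that
\begin{equation}\label{eq:hull}
z'\in\operatorname{conv}\big(\{z\}\cup\{q_i:i\le j,\ h_i(u',z')>0\}\big).
\end{equation}
The gradient steps and $P_{C_2}$ do not change $z$. Hence all computed points
have $z\in D$. For such points the distance to $Z=\{(0,0)\}\times D$ is
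$d_Z=\sqrt{u^2+w^2}$. Note that $Z\subseteq E_j\cap C_2$ for all $j$.

Second, the convex function $\max\{d_{E_j},d_{C_2}\}$ vanishes on $Z$ and is
positive on the compact set $\{z\in D,\ d_Z=\frac32\eps_j\}$. It is therefore at
least $\delta_jd_Z$ on $\{z\in D,\ d_Z\ge\frac32\eps_j\}$, for some $\delta_j>0$.
The same bound holds with $E_{j+1}\subseteq E_j$ in place of $E_j$. Consider
iterations $k$ and $k+1$ for problem $j$ or $j+1$. Let
$\Lambda=\lambda_k+\lambda_{k+1}$, let $R^2$ be the sum of the squared lengths
of their at most four moves, and let $\beta$ be as in Lemma~\ref{le:basic}. If
$d_Z(x_k)\ge\frac32\eps_j$, then
\[
\delta_jd_Z(x_k)\le2R+\Lambda,\qquad
d_Z^2(x_{k+2})\le(d_Z(x_k)+\Lambda)^2-\beta R^2 .
\]
Thus $d_Z(x_{k+2})\le d_Z(x_k)$ once $k\ge k_j'$, where $k_j'$ does not depend
on $a_{j+1}$. We may also assume $\lambda_k\le\eps_j/4$ for $k\ge k_j'$. Since
iteration $k$ increases $d_Z$ by at most $\lambda_k$, every point $y$ computed
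after a time $k\ge k_j'$, for either problem, satisfies
\begin{equation}\label{eq:barrier}
d_Z(y)\le\max\{d_Z(x_k),2\eps_j\}+\eps_j/2 .
\end{equation}

Suppose that $a_1,\dots,a_j$ are chosen. By \eqref{eq:barrier} and
Theorem~\ref{th:XR}, $x_k^j\to(\eps_j,0,q_j)$. Choose $k_j\ge k_j'$, larger than
$k_{j-1}$ (with $k_0=0$), such that $x_{k_j}^j$ is within $\eps_j/2$ of this
limit. As $a_{j+1}\downarrow0$, the sets $E_{j+1}$ increase to a dense subset of
$E_j$, so their projections converge pointwise to $P_{E_j}$. We can therefore
choose $a_{j+1}>0$ with
\begin{equation}\label{eq:close}
\|x_k^{j+1}-x_k^j\|\le\eps_j/2,\qquad k\le k_j .
\end{equation}
Then $x_{k_j}^{j+1}$ is within $\eps_j$ of $(\eps_j,0,q_j)$. By
\eqref{eq:barrier}, all later points computed for problem $j+1$ have
$d_Z<3\eps_j$. By \eqref{eq:hj}, they have $h_i<0$ for $i<j$. So by
\eqref{eq:hull} their $z$-coordinates stay in the convex hull of
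$z_{k_j}^{j+1}$, $q_j$ and $q_{j+1}$, and
\[
\|x_k^{j+1}-(0,0,q_j)\|\le4\eps_j+\|q_{j+1}-q_j\|,\qquad k\ge k_j .
\]

Now put $C_1=\bigcap_jE_j$, so that $C=C_1\cap C_2=Z$. Since
$P_{E_j}\to P_{C_1}$ pointwise, the iterates for this problem are
$x_k=\lim_jx_k^j$. Summing \eqref{eq:close}, we obtain
\[
\|x_k-(0,0,q_j)\|\le5\eps_j+\|q_{j+1}-q_j\|,\qquad k_j\le k\le k_{j+1}.
\]
Hence $\{x_k\}$ is bounded and has the required cluster set.

(ii) The cluster set is a continuum in $S^*$, so it suffices to prove
convergence when $\dim S^*\ge n-1$. We check the hypothesis of
Lemma~\ref{le:capture} with $\gamma=1$. If $C$ contains a ball with centre
$\bar x$ and radius $\delta$, then
$(\delta x_k+\rho_k\bar x)/(\delta+\rho_k)$ belongs to every $C_i$. This gives
the classical estimate $d_C(x_k)=O(\rho_k)$ of \cite{GPR}.

Otherwise $S^*$ and $C$ span the same hyperplane $H$. A relative interior point
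$\bar x$ of $S^*$ minimizes $f$ on $H$, so some $v\in\partial f(\bar x)$ is
normal to $H$. If $v=0$, then $f\ge f^*$ everywhere. If $v\ne0$, no point
$\bar x-sv$ with $s>0$ lies in $C$, so by convexity some $C_i$ contains none of
them. This $C_i$ contains a neighbourhood of $\bar x$ in $H$, and hence lies in
$\{x:\langle v,x-\bar x\rangle\ge0\}$. Therefore
$f(x_k)\ge f^*+\langle v,x_k-\bar x\rangle\ge f^*-\|v\|\rho_k$.
\end{proof}

Taking a segment in $\RR^3$ shows that no stepsize sequence satisfying
\eqref{eq:steps} makes an exact algorithm converge on all problems with bounded
$S^*$. Since $f(x_k)\to f^*$ in these examples, they also show that the last
assertion of \cite[Theorem 5.2]{XR}, which deduces weak convergence of the
iterates from convergence of the values, needs an additional hypothesis.

\begin{thebibliography}{99}

\bibitem{AC} H. Attouch and M.-O. Czarnecki, Asymptotic behavior of coupled
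dynamical systems with multiscale aspects, \emph{J. Differential Equations} 248
(2010), 1315--1344.

\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic
Geometry}, Springer, 1998.

\bibitem{BP} J. Bolte and E. Pauwels, Curiosities and counterexamples in smooth
convex optimization, \emph{Math. Program.} 195 (2022), 553--603.

\bibitem{BCCH} R. I. Bo\c{t}, E. Chenchene, E. R. Csetnek and D. A. Hulett,
Accelerating diagonal methods for bilevel optimization: unified convergence via
continuous-time dynamics, arXiv:2505.14389, 2025.

\bibitem{CRW} R. Cominetti, V. Roshchina and A. Williamson, A counterexample to
De Pierro's conjecture on the convergence of under-relaxed cyclic projections,
\emph{Optimization} 68 (2019), 3--12.

\bibitem{DN} A. R. De Pierro and E. S. Helou Neto, From convex feasibility to
convex constrained optimization using block action projection methods and
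underrelaxation, \emph{Int. Trans. Oper. Res.} 16 (2009), 495--504.

\bibitem{Fu} M. Fukushima, A relaxed projection method for variational
inequalities, \emph{Math. Program.} 35 (1986), 58--70.

\bibitem{GPR} L. G. Gubin, B. T. Polyak and E. V. Raik, The method of
projections for finding the common point of convex sets, \emph{USSR Comput.
Math. Math. Phys.} 7 (1967), no.~6, 1--24.

\bibitem{Ne} A. Nedi\'c, Random algorithms for convex minimization problems,
\emph{Math. Program.} 129 (2011), 225--253.

\bibitem{NB} A. Nedi\'c and D. P. Bertsekas, Incremental subgradient methods for
nondifferentiable optimization, \emph{SIAM J. Optim.} 12 (2001), 109--138.

\bibitem{XR} H.-K. Xu and V. Roshchina, Projection algorithms for finite sum
constrained optimization, arXiv:1901.01680, 2019.

\end{thebibliography}

\end{document}
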